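# What belief propagation remembers of a solution: Stable algorithms and stable fixed points in random $K$-satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** One may try to measure the entropy of a solution cluster by starting belief propagation (BP) at one of its solutions. Li, Ma and Zhou found that this fails on random 3-SAT formulas near the satisfiability threshold when the solution comes from a search algorithm. We prove a general obstruction for uniformly random $K$-SAT, with any $K\ge3$ and any constraint density $\alpha$, under two assumptions. The algorithm is stable: redrawing one random clause changes $o(N)$ of its $N$ output spins on average. Synchronous BP converges stably: its basin radius and convergence times do not depend on $N$. Then, up to arbitrarily small errors, the fixed point is also reached from independent random messages, its entropy density is replica symmetric, and this density is at least that of the whole solution space. For large $K$ and $\alpha\le 2^K$ it is the fixed point reached from zero messages. Externally fixing $o(N)$ variables does not restore the memory of the solution. An example at large $K$ shows that the sensitivity bound $o(N)$ cannot be relaxed to $O(N)$.

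## I. Introduction

According to the cavity method, the solutions of a random $K$-SAT formula near the satisfiability threshold are divided among exponentially many states, each described by its own fixed point of the belief-propagation (BP) equations [1, 2]. Search algorithms return individual solutions. It is therefore natural to start BP at such a solution and read off the entropy of the surrounding cluster.

Li, Ma and Zhou [3] tried this for $K=3$. The method worked for planted solutions. For uniformly random formulas solved by survey propagation, walksat or BP-guided decimation, it never converged. The messages evolved as if they had been started at zero, and the entropy formula gave the replica-symmetric (RS) value. The authors attributed the failure to long-range frustration, and they obtained convergence by holding a small fraction of the variables fixed. Another way of measuring single clusters appears in Ref. [4]. These experiments leave open whether a better solver could supply a solution that BP remembers, and whether the fraction of fixed variables could be sent to zero.

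Several rigorous results are close to this question. Low-degree polynomials cannot find any solution above density $(\kappa+o_K(1))2^K\ln K/K$, where $\kappa\approx4.911$ and $K$ is large [5, 6]. This says nothing about $K=3$, or about densities at which solutions are found. Behrens *et al.* [7] conjectured that efficient algorithms cannot reach stable states of glassy systems. The closest earlier theorem is due to Huang and Sellke [6], who proved this for gapped local optima of the Sherrington–Kirkpatrick model and polynomials of degree $o(N)$. For continuous states of spherical models they treated Langevin dynamics without an external field. Isolated perceptron solutions are treated in Ref. [8]. The RS fixed point of random $K$-SAT has been analyzed from the unbiased initial condition at large $K$ [9] and in the uniqueness regime [10].

Our problem differs from these in two ways. The initial condition depends on the whole formula. Also, a stable fixed point may have no frozen variables and may be easy to reach, as it is at low density. We therefore have to identify the reachable fixed points, rather than exclude them all.

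Theorem 1 shows that an attracting region of BP found by an algorithm of sensitivity $o(N)$ is also approached from independent random messages. Theorem 2 shows that, if BP converges stably from the solution found by such an algorithm, it reports an RS entropy. It then overestimates every cluster that holds an exponentially small share of the solutions. Both theorems hold for all $K\ge3$ and all densities, and neither involves frustration. Stability of the solver is an assumption: we do not verify it for the programs run in Ref. [3].

Section II fixes the definitions. Section III proves the loss of memory, and Sec. IV computes the entropy. Section V treats externally fixed variables and gives the example. We conclude in Sec. VI.

## II. Formulas, messages and stable algorithms

Fix $K\ge3$ and $\alpha>0$. A formula $F$ has $N$ variables and $M=\lfloor\alpha N\rfloor$ clauses. Each clause has $K$ edges, and each edge $e$ carries a literal $\ell_e$ drawn independently and uniformly from the $2N$ possibilities. This is the type-A ensemble of Ref. [3], except that repetitions are not excluded. Edges are labeled by position, so all formulas share one edge set.

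We write $\partial i$ for the edges at variable $i$. The length of a path is its number of clauses. "With high probability" (w.h.p.) refers to $N\to\infty$. We use the standard fact that the empirical law of signed neighborhoods of any fixed depth converges in total variation, in probability, to that of the Poisson tree. In this tree each variable has $\mathrm{Poisson}(K\alpha)$ further clauses, with uniform signs.

The message $x_e\in[-\infty,\infty]$ is the cavity log-likelihood that $\ell_e$ is true. Put $p(x)=1/(1+e^x)$. One synchronous BP step $B_F$ is given by

$$
v_e=-\ln\Bigl[1-\prod_{f\in a\setminus e}p(x_f)\Bigr],\qquad
(B_Fx)_e=\sum_{f\ne e:\ \ell_f=\ell_e}v_f-\sum_{f:\ \ell_f=\neg\ell_e}v_f, \tag{1}
$$

where $a$ is the clause of $e$. In the notation of Ref. [3], $x_e=J_a^i\eta_{i\to a}$ and $v_e=-u_{a\to i}$. The *field* $h(\ell)$ on a literal is the same signed sum with no edge omitted.

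An assignment $\sigma$ defines the initial condition $x^\sigma$, equal to $+\infty$ on true literals and $-\infty$ on false ones. Infinite terms of opposite sign in Eq. (1) are canceled in pairs. This convention is never needed in a run started from a solution.

Let $\rho(s,t)=\min(1,|s-t|)$, with $\rho(s,s)=0$ also for infinite $s$. We compare message sets by

$$
d_F(x,y)=\frac1N\sum_i\max_{e\in\partial i}\rho(x_e,y_e), \tag{2}
$$

where an empty maximum is zero.

**Definition.** Let $0<r\le1$, $0<\epsilon\le r/10$ and $T\ge1$ be independent of $N$. A message set $m$ is an *$(r,\epsilon,T)$-trap* if

$$
d_F(x,m)\le r\quad\Longrightarrow\quad d_F(B_F^Tx,m)\le\epsilon. \tag{3}
$$

Its *memory* is

$$
\mu_F(m)=\inf_\pi\ \mathbb E_\xi\, d_F(B_F^T\xi,m), \tag{4}
$$

where the entries of $\xi$ are independent with a common law $\pi$.

A trap need not be an exact fixed point. Small memory means that a single probability law on $[-\infty,\infty]$ is enough information to locate it.

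An algorithm may use a discrete random seed $\omega$, and its running time is unrestricted. Let $F'$ be obtained from $F$ by redrawing one uniformly chosen clause, and run the algorithm on both formulas with the same seed. If it outputs an assignment, its *sensitivity* is the expected Hamming distance between the two outputs (compare Ref. [11]). If it outputs messages $\mathcal A(F)$, its sensitivity is $N\,\mathbb E\,d_F(\mathcal A(F),\mathcal A(F'))$. Sensitivity never exceeds $N$, and we call the algorithm *stable* if it is $o(N)$.

Local algorithms of bounded radius are stable, even when followed by an arbitrary correction of $o(N)$ spins. So are randomly rounded polynomials of degree $D=o(N)$ with mean square norm $O(N)$, the class of Ref. [6]. Indeed, redrawing a clause changes such a polynomial by $O(D)$ in mean square norm, and hence changes $O(\sqrt{DN})$ rounded spins on average.

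Call $F$ *sparse* if $\sum_i|\partial i|^2\le(K\alpha+1)^2N$. This holds w.h.p.

**Lemma 1.** *For all $R$ and $\delta>0$ there is $\theta>0$ with the following properties. In the union of three sparse formulas, any set of at most $\theta N$ variables has at most $\delta N$ variables within distance $R$. If $F$ and $F'$ take their clauses from this union and differ in at most $\theta N$ positions, then for all $x,y$,*

$$
|d_F(x,y)-d_{F'}(x,y)|\le\delta,\qquad d_F(B_F^Rx,B_{F'}^Rx)\le\delta. \tag{5}
$$

*Proof.* By Cauchy–Schwarz, $\theta N$ variables have total degree at most $3(K\alpha+1)\sqrt\theta\,N$. Iterating this bound $R$ times proves the first claim. Changing one clause affects at most $2K$ terms of Eq. (2). After $R$ steps it affects messages only within distance $R$ of the old or the new clause. ∎

The same reasoning shows that if a stable solver outputs $\sigma(F)$, then $\mathcal A(F)=B_F^Tx^{\sigma(F)}$ is stable for every fixed $T$.

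## III. Loss of memory in a trap

**Theorem 1.** *Fix $K\ge3$, $\alpha>0$ and $(r,\epsilon,T)$ as above, and let $\mathcal A$ be a stable algorithm that outputs messages. W.h.p., every $(r,\epsilon,T)$-trap $m$ with $d_F(\mathcal A(F),m)\le\epsilon$ satisfies*

$$
\mu_F(m)\le 8\epsilon/r. \tag{6}
$$

Equivalently, an algorithm that finds a trap of larger memory with probability bounded away from zero has sensitivity $\Omega(N)$. If $\epsilon\ll r^2$, then Eq. (6) and Markov's inequality show that suitable independent messages enter the basin of $m$ with probability close to one. After $T$ more steps they are within $\epsilon$ of $m$.

Suppose the theorem fails. Let $\mathcal E$ be the set of pairs $(\omega,F)$ for which $F$ is sparse and some trap within $\epsilon$ of $\mathcal A(F)$ violates Eq. (6). Choose one such trap for each pair. Along a subsequence, $\mathbb P(\mathcal E)\ge p_0>0$.

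We first build a path inside $\mathcal E$ between two nearly independent formulas. We then follow the trap along this path by a local rule. Finally we show that BP forgets the output of that rule.

### A. A path of formulas

Paths of correlated instances are a standard tool of the overlap-gap method, and Ref. [6] uses reversibility to keep an algorithm successful and stable along a whole path. We need a version in which the endpoint is close to an independent uniform formula.

**Lemma 2.** *The clause positions can be divided into blocks $1,\dots,L$, each of size $o(N)$, so that there is a random tuple $(\omega,F_0,\dots,F_L,F)$ with the following properties.*

*(a) $(\omega,F_k)\in\mathcal E$ for every $k$.*

*(b) $F_{k-1}$ and $F_k$ differ only in block $k$, and $d_{F_k}(\mathcal A(F_{k-1}),\mathcal A(F_k))\le\epsilon$.*

*(c) $F$ is uniformly random and independent of $(\omega,F_0)$. W.h.p. it differs from $F_L$ in $o(N)$ clauses.*

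*Proof.* Write the sensitivity as $\chi N$, with $\chi\to0$. Choose $b\to\infty$ such that $b\chi\to0$ and $b^2/N\to0$, and use $L=\lceil M/b\rceil$ blocks of size at most $b$.

Call a change of one block a *jump* if the two outputs are more than $\epsilon$ apart in the metric of either formula. Let $\beta_k$ be the probability that redrawing block $k$ of a uniform formula is a jump. Redraw its clauses one at a time. Each intermediate formula is uniform, and the metrics involved differ by at most $2Kb/N$. The triangle and Markov inequalities give

$$
\frac1L\sum_k\beta_k\le\frac2\epsilon\Bigl(b\chi+\frac{2Kb^2}{N}\Bigr)=o(1). \tag{7}
$$

Draw $(\omega,F_0)$ conditioned on $\mathcal E$. At step $k$, propose a redraw of block $k$ conditioned on staying in $\mathcal E$. Accept it unless it is a jump, in which case set $F_k=F_{k-1}$. This gives (a) and (b). For fixed $\omega$ each transition kernel is symmetric, so every $(\omega,F_k)$ has the same law as $(\omega,F_0)$.

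Given the current state, let $g_k$ be the probability that an unconditioned redraw stays in $\mathcal E$, and let $\gamma_k$ be the probability that it is a jump. Since $g_k$ is the conditional probability of $\mathcal E$ given the seed and the other blocks,

$$
\mathbb E[1/g_k\mid\mathcal E]\le1/p_0,\qquad \mathbb E[\gamma_k\mid\mathcal E]\le\beta_k/p_0 .
$$

The rejection probability is at most $\min(1,\gamma_k/g_k)\le\sqrt{\gamma_k/g_k}$. By Cauchy–Schwarz its mean is at most $\sqrt{\beta_k}/p_0$.

Marton's inequality [12] states that a law on $b$ coordinates, with relative entropy $D$ with respect to a product law, can be coupled to that law so that at most $\sqrt{bD/2}$ coordinates differ on average. Given the past, our proposal has $D=\ln(1/g_k)$ with respect to a uniform block. Use this coupling to draw block $k$ of $F$. That block is uniform given the past, so $F$ is uniform and independent of $(\omega,F_0)$.

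By Jensen's inequality and Eq. (7), the expected number of clauses in which $F$ and $F_L$ differ is at most

$$
L\sqrt{\tfrac b2\ln(1/p_0)}+\frac b{p_0}\sum_k\sqrt{\beta_k}=o(N).\qquad∎
$$

### B. Following the trap

Following a state while the system changes slowly is an idea from the physics of glasses [13]. Here it replaces the algorithm by a bounded number of BP steps.

Let $m_k$ be the chosen trap of $(\omega,F_k)$. Let $G_k$ take its first $k$ blocks from $F$ and the others from $F_0$. Thus $G_0=F_0$ and $G_L=F$. W.h.p. $F$ is sparse and every $G_k$ differs from $F_k$ in $o(N)$ clauses. All these formulas take their clauses from $F_0$, $F_L$ and $F$.

Take $\theta\le\epsilon/K$ from Lemma 1 with radius $T$ and $\delta=\epsilon$. Put $J=\lceil4\alpha/\theta\rceil$. Choose $0=k_0<\dots<k_J=L$ so that each window of blocks $(k_{j-1},k_j]$ contains at most $\theta N/2$ clauses. Define

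$$
y_0=m_0,\qquad y_j=B^T_{G_{k_j}}\tilde y_{j-1}, \tag{8}
$$

where $\tilde y_{j-1}$ is $y_{j-1}$ with the messages of window $j$ reset to zero. We claim that w.h.p.

$$
d_{F_{k_j}}(y_j,m_{k_j})\le2\epsilon\qquad(0\le j\le J). \tag{9}
$$

Fix $j\geq1$. Write $d$, $\Phi$ and $m^*$ for the metric, the $T$-step BP map and the trap of $F_{k_j}$. Equation (5) applies to all the formulas $F_k$ and $G_k$ with $k_{j-1}\le k\le k_j$.

Within this range, $d(m_k,\mathcal A(F_k))\le2\epsilon$, and consecutive outputs are within $2\epsilon$ of each other. Also $d(B_{F_k}^Tm_k,m_k)\le2\epsilon$. Hence

$$
d(m_{k-1},m_k)\le6\epsilon,\qquad d(\Phi m_k,m_k)\le3\epsilon .
$$

Suppose that $d(m_k,m^*)\le4\epsilon$. Then $d(m_{k-1},m^*)\le10\epsilon\le r$, so $d(\Phi m_{k-1},m^*)\le\epsilon$. It follows that $d(m_{k-1},m^*)\le4\epsilon$ as well. The errors therefore do not accumulate, and downward induction gives $d(m_{k_{j-1}},m^*)\le4\epsilon$.

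Now assume Eq. (9) for $j-1$. The reset and the change of metric each cost at most $\epsilon$, so $d(\tilde y_{j-1},m^*)\le8\epsilon\le r$. Equations (3) and (5) give Eq. (9) for $j$.

Set $y=y_J$ and $m=m_L$. Since $F$ and $F_L$ differ in $o(N)$ clauses, Lemma 1 shows that w.h.p.

$$
\begin{gathered}
d_F(y,m)\le2\epsilon+o(1),\qquad \mu_F(m)\ge8\epsilon/r-o(1),\\
d_F(x,m)\le0.9r\ \Longrightarrow\ d_F(B_F^Tx,m)\le\epsilon+o(1).
\end{gathered} \tag{10}
$$

### C. Independent messages

The set $y$ was computed in $R=JT$ steps. Run $R$ more, and put $z=B_F^Ry$. By Eq. (10), $d_F(z,m)\le\epsilon+o(1)$ w.h.p.

Let $h$ be the fields computed in the last step, and let $\pi_F$ be their empirical law over the $2N$ literals. Given everything so far, let $\xi$ have independent entries of law $\pi_F$.

Choose a variable $i$ uniformly. W.h.p. its depth-$T$ neighborhood in $F$ is a tree. Let $f_1,\dots,f_n$ be the boundary edges, which join the last generation of clauses to the variables at depth $T$. The messages at $i$ after $T$ steps depend only on this tree and on the initial messages on the boundary edges.

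**Lemma 3.** *Up to an error $o(1)$ in total variation, the $2n$ values $z_{f_1},\dots,z_{f_n},\xi_{f_1},\dots,\xi_{f_n}$ are, given the tree, a mixture of independent and identically distributed sequences.*

*Proof.* Condition on $(\omega,F_0)$. Then $F$ is uniform and $y$ is a function of $F$. Measure distances in the union $F_0\cup F$.

Given all other edges, the variable on a fixed edge of $F$ is uniform. By Lemma 1, this edge lies on a cycle of bounded length in the union with probability $o(1)$. W.h.p. there are thus $o(N)$ such edges, and by Lemma 1 again none is within a bounded distance of $i$. Consequently every non-backtracking $F$-path of bounded length near $i$ is a shortest path in the union. Otherwise one of its edges would lie on a short cycle.

Explore the tree breadth first, revealing all edges at the variables of depth less than $T$. Call these variables inner, and leave the boundary literals unrevealed. Let $\tau$ be the set of clauses met. Its size is bounded in probability. Given the exploration, all unrevealed literals are independent and uniform over the literals of non-inner variables.

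Repeat the computation of $y$ and $h$ with the clauses of $\tau$ omitted, and call the results $y^\circ$ and $h^\circ$. They do not depend on the boundary literals. Given the exploration and $F\setminus\tau$, the values $h^\circ(\ell_{f_1}),\dots,h^\circ(\ell_{f_n})$ are therefore independent. Their common law $\pi^\circ$ is the empirical law of $h^\circ$ on the non-inner literals.

We have $h^\circ=h$ beyond distance $2R$ from $\tau$. By Lemma 1, $\pi^\circ$ and $\pi_F$ differ by $o(1)$ in total variation. It remains to show that w.h.p. $z_f=h^\circ(\ell_f)$ for every boundary edge $f$.

Unroll the last $R$ steps. The two quantities are the same function of $y$ and of $y^\circ$, respectively, evaluated at the ends of the non-backtracking $F$-paths of length $R$ that leave the variable of $f$ away from the tree. Such a path, prolonged through the tree to any variable of $\tau$, is still non-backtracking and hence shortest. Its far end is thus at distance at least $R$ from every variable of $\tau$.

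Because of the resets in Eq. (8), information travels only along the union graph, by one clause per step. Omitting $\tau$ changes $y$ only within distance $R-1$ of its variables. So $y=y^\circ$ at all the ends in question. ∎

We can now finish the proof of Theorem 1. Let $q=\lceil2/r\rceil\le3/r$, and give the variables independent uniform colors in $\{1,\dots,q\}$. Let $w^s$ agree with $\xi$ at the variables of color at most $s$, and with $z$ elsewhere. Then $w^0=z$ and $w^q=\xi$.

By Lemma 3, the joint law of the tree and the boundary values of $(w^{s-1},w^s)$ is the same for every $s$, up to $o(1)$. The triangle inequality gives

$$
\mathbb E\,d_F(B_F^Tz,B_F^T\xi)\le q\,\mathbb E\,d_F(B_F^Tz,B_F^Tw^1)+o(1). \tag{11}
$$

W.h.p. both $z$ and $w^1$ are within $r/2+\epsilon+o(1)\le0.9r$ of $m$. By Eq. (10), the right side of Eq. (11) is at most $2q\epsilon+o(1)$. Therefore

$$
\mathbb E\,\mu_F(m)\le\mathbb E\,d_F(B_F^T\xi,m)\le(2q+1)\epsilon+o(1)\le7\epsilon/r+o(1).
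$$

This contradicts Eq. (10), and Theorem 1 is proved. ∎

## IV. The entropy reported by belief propagation

Let $V_i^+$ and $V_i^-$ be the sums of $v_e$ over the positive and the negative occurrences of variable $i$. At a fixed point, the entropy formula of Ref. [3] reduces to

$$
S(m)=\sum_i\ln z_i-(K-1)\sum_a\ln z_a,\qquad
z_i=e^{-V_i^+}+e^{-V_i^-},\quad z_a=1-\prod_{e\in a}p(m_e). \tag{12}
$$

For a law $\pi$, let $X_1,X_2,\dots$ be independent samples and put $v=-\ln[1-\prod_{k<K}p(X_k)]$. Let $V^+$ and $V^-$ be independent sums of $\mathrm{Poisson}(K\alpha/2)$ independent copies of $v$. Denote the law of $V^+-V^-$ by $\mathcal T\pi$.

An *RS solution* is a law on $\mathbb R$ with $\mathcal T\pi=\pi$. Its entropy density [14] is

$$
s_{\rm RS}(\pi)=\mathbb E\ln\bigl(e^{-V^+}+e^{-V^-}\bigr)-(K-1)\alpha\,\mathbb E\ln\Bigl[1-\prod_{k\le K}p(X_k)\Bigr]. \tag{13}
$$

The solution is *endogenous* [15] if the corresponding stationary messages on the infinite Poisson tree are functions of the signed tree alone.

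Fix $r\in(0,1]$ and an arbitrary sequence of times $T_1,T_2,\dots$, and put $\epsilon_j=r/(10j)$. We say that BP *converges stably to order $n$* from a solution $\sigma$ to $m$ if the following hold:

- $B_Fm=m$, and every infinite entry of $m$ agrees with $x^\sigma$.
- For each $j\le n$, the set $m$ is an $(r,\epsilon_j,T_j)$-trap and $d_F(B_F^{T_j}x^\sigma,m)\le\epsilon_j$.

**Theorem 2.** *Fix $K\ge3$, $\alpha$, $r$, $(T_j)$ and $\delta>0$. There is an $n$ such that the following holds w.h.p. for every stable solver. If its output $\sigma$ is a solution, and BP converges stably to order $n$ from $\sigma$ to $m$, then:*

*(i) $|S(m)/N-s_{\rm RS}(\pi)|\le\delta$ for some endogenous RS solution $\pi$.*

*(ii) $S(m)\ge\ln Z-2\delta N$, where $Z$ is the total number of solutions of $F$.*

*(iii) If $K$ exceeds an absolute constant and $\alpha\le2^K$, the RS solution is unique and $d_F(B_F^t0,m)\le\delta$. Here $t$ is the least positive integer with $K\alpha2^{-t/2}<\delta$.*

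By (ii), if the cluster of $\sigma$ has at most $e^{-3\delta N}Z$ solutions, then BP overestimates its entropy by at least $\delta N$.

Part (ii) will follow from (i). Suppose that no $n$ works for (i) and (iii). For each $n$ we can then choose an instance $(F,\sigma,m)$, with $N\ge n$, that converges stably to order $n$ and violates (i) or (iii). We may require three further properties, since each holds w.h.p.:

- $F$ is sparse.
- The neighborhoods of depth $T_n+n$ of a random variable, edge or clause are within $1/n$ of their limiting laws in total variation.
- $\mathbb E\,d_F(B_F^{T_n}\xi,m)\le1/n$ for independent messages of some law $\pi_n$. This is Theorem 1.

We let $n\to\infty$ along these instances and derive a contradiction.

### A. The limiting law of the messages

Put $w=B_F^{T_n}\xi$ and $\nu_n=\mathcal T^{T_n}\pi_n$. Consider the tree of any fixed depth around a random root. The values of $w$ on its boundary are computed in disjoint subtrees. Up to a vanishing error they are independent, with law $\nu_n$, and independent of the tree. By the third property and Lemma 1, the values of $m$ on that boundary differ from them by $o(1)$ in probability.

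We next check that the laws of $m_e$ on a random edge are tight for the metric $\rho$. For fixed $j$, the value $(B_F^{T_j}x^\sigma)_e$ is determined by a tree of depth $T_j$ with infinite boundary values. It lies in a fixed finite set with probability as close to one as we wish. Outside $\epsilon_jN$ variables, $m_e$ is at $\rho$-distance less than one from this value. By sparsity, the exceptional variables carry a fraction of the edges that vanishes as $j\to\infty$. This proves tightness.

Pass to a subsequence on which $\nu_n\to\pi$. The boundary values of $m$ at every fixed depth then converge to independent samples of $\pi$. The update (1) is continuous for $\rho$, since $\pm\infty$ are isolated points. Hence $B_Fm=m$ implies $\mathcal T\pi=\pi$, and in particular $\pi$ is symmetric.

The $K$ messages entering a clause are never all $-\infty$, because $\sigma$ satisfies the clause. They are independent in the limit, so $\pi(\{-\infty\})^K=0$. Thus $\pi$ is an RS solution.

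To prove endogeny, fix $j$ and color the variables as in Sec. III C. Replace the messages of $m$ at the variables of color 1 by independent samples of $\pi$. W.h.p. the result lies in the basin of $m$.

Passing to the limit gives a statement about the Poisson tree of depth $T_j$. Resampling each boundary value with probability $1/q$ changes the root messages by at most $\epsilon_j$ on average. As in Eq. (11), resampling all of them changes the root messages by at most $q\epsilon_j$. This tends to zero with $j$, so the root messages are determined by the tree.

We also need $\mathbb E|X|<\infty$ for $X\sim\pi$. Since $1-\prod_kp(X_k)\ge1-p(X_k)$ for each $k$,

$$
v\le1+\min_{k<K}\max(-X_k,0). \tag{14}
$$

Put $\lambda=K\alpha$ and $\psi(s)=\mathbb P(|X|>s)$, and let $D\sim\mathrm{Poisson}(\lambda)$. Because $K-1\ge2$, for $s\ge1$ and any positive integer $c$ we have

$$
\psi(2cs)\le\mathbb P(D>c)+\lambda\psi(s)^2 .
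$$

Choose $s_0\ge1$ with $2\lambda\psi(s_0)\le e^{-1}$. Let $c_j=c_02^j$, with $c_0$ so large that $4\lambda\mathbb P(D>c_j)\le e^{-2^{j+1}}$ for all $j$. Set $s_{j+1}=2c_js_j$. Induction gives $2\lambda\psi(s_j)\le e^{-2^j}$, while $s_j=2^{O(j^2)}$. Hence $X$ has a finite mean, and by Eq. (14) so does $v$.

### B. The value of the entropy

The terms of Eq. (12) are unbounded, so we regroup them before taking the limit. Let $H_i$ be the entropy of the BP marginal of variable $i$. Let $I_a$ be the relative entropy of the BP marginal of clause $a$ with respect to the product of its one-literal marginals.

In both marginals, the literal on $e$ is false with probability $p(m_e+v_e)$. Direct substitution, with $\infty\cdot0=0$, gives

$$
H_i=\ln z_i+\sum_{e\in\partial i}v_e\,p(m_e+v_e),\qquad
I_a=(K-1)\ln z_a+\sum_{e\in a}v_e\,p(m_e+v_e). \tag{15}
$$

All $z_i$ and $z_a$ are positive, because the infinite messages agree with a solution. Therefore $S(m)=\sum_iH_i-\sum_aI_a$.

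Now $H_i\in[0,\ln2]$ and $I_a\in[0,K\ln2]$ are bounded continuous local functions. So $S(m)/N$ converges to $\mathbb EH-\alpha\mathbb EI$, evaluated on the Poisson tree with law $\pi$.

Apply Eq. (15) on that tree. Since the degree is Poisson, the sum in $H$ has mean $K\alpha\,\mathbb E[v\,p(X+v)]$, which is finite. It cancels the corresponding term of $\alpha\mathbb EI$. Thus $S(m)/N\to s_{\rm RS}(\pi)$, and (i) holds for all large $n$ in our subsequence.

To deduce (ii) from (i) we use the interpolation bound [16, 17], which is valid for $K$-SAT with every $K$ (see also Ref. [10]). Let $E(\sigma)$ count the violated clauses. For every $\beta<\infty$ and every symmetric law $\pi$ with finite mean, it states that

$$
\limsup_{N\to\infty}\frac1N\,\mathbb E\ln\sum_\sigma e^{-\beta E(\sigma)}\le s_{\rm RS}^{\beta}(\pi).
$$

Here $s^\beta_{\rm RS}$ is Eq. (13) with a factor $1-e^{-\beta}$ placed before each product of $p$'s, including the one in $v$.

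The sum is at least $Z$, and its logarithm is concentrated by Azuma's inequality. By Eq. (14) and dominated convergence, $s^\beta_{\rm RS}\to s_{\rm RS}$ as $\beta\to\infty$. Hence $\ln Z\le N(s_{\rm RS}(\pi)+\delta/2)$ w.h.p. for each fixed RS solution.

The values $s_{\rm RS}$ of RS solutions are bounded below by Eq. (15). Apply the last inequality to one solution whose value is within $\delta/2$ of their infimum. Together with (i), this gives (ii).

### C. Large $K$: return to the unbiased initial condition

A contraction near the unbiased point is also used in Ref. [9]. Here we must first show that every RS solution lies near that point. Assume $\lambda=K\alpha\le K2^K$.

We use three elementary facts. For symmetric $X$,

$$
\mathbb E\,p(X)^2=\tfrac14+\tfrac14\mathbb E\tanh^2(X/2)\le\tfrac12. \tag{16}
$$

For $P\in[0,1]$ and $s\ge1$,

$$
\min\{s,-\ln(1-P)\}\le2sP. \tag{17}
$$

Finally, let $Y$ be a sum of $\mathrm{Poisson}(\lambda)$ independent copies of a symmetric variable $W$. Separating the terms with $|W|>1$ gives

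$$
\mathbb E\min(1,Y^2)\le\lambda\,\mathbb E\min(1,W^2). \tag{18}
$$

Let $\pi$ be any RS solution, put $g(s)=\mathbb P(|X|\le s)$, and take $s\ge1$. By Eq. (14), a term $v>3s$ requires all $K-1$ inputs to be below $-2s$. The expected number of such terms in $V^+-V^-$ is at most $2K(1-g(2s))^{K-1}$.

The other terms are independent of these. They sum to $Y^+-Y^-$, where $Y^\pm$ are independent and identically distributed. By Eqs. (16) and (17), each has variance at most $36Ks^2$.

By Chebyshev's inequality, at most $25\sqrt K$ intervals of length $s$ carry $3/4$ of the law of $Y^\pm$. By Cauchy–Schwarz, both fall in the same interval with probability at least $1/(45\sqrt K)$. Hence

$$
g(s)\ge\frac{\exp[-2K(1-g(2s))^{K-1}]}{45\sqrt K}.
$$

For large $K$, the bound $g(2s)\ge1/(90\sqrt K)$ therefore implies the same bound for $g(s)$. Descending from a large power of two, we obtain $g(1)\ge1/(90\sqrt K)$.

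Equation (16) now gives $\mathbb Ep(X)^2\le\frac12(1-c/\sqrt K)$ for an absolute constant $c>0$. By Eqs. (17) and (18), for large $K$,

$$
\mathbb E\min(1,X^2)\le4\lambda\,[\mathbb Ep(X)^2]^{K-1}\le1/5 .
$$

Every symmetric law with $\mathbb E\min(1,X^2)\le1/5$ has $\mathbb Ep(X)^2\le0.3$. The same estimate then shows that $\mathcal T$ preserves this class of laws. The class contains both $\pi$ and the point mass at zero.

Run BP on one Poisson tree from these two boundary laws. Change one input of a clause from $X$ to $X'$, and let $Q$ be the product of $p$ over its other $K-2$ inputs. We have $|\partial v/\partial X|\le Q$ and $0\le v\le-\ln(1-Q)$. So $\rho(v,v')\le2Q\rho(X,X')$.

Change the inputs one at a time and apply Eq. (18). Each generation multiplies $\mathbb E\rho(X,X')^2$ by at most

$$
4\lambda K^2(0.3)^{K-2}\le1/2 .
$$

Thus $\pi=\lim_t\mathcal T^t\delta_0$, which proves uniqueness. Summing over the edges at the root gives $\limsup_n d_F(B_F^t0,m)\le K\alpha2^{-t/2}<\delta$.

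So (iii) also holds for all large $n$ in our subsequence. This contradicts the choice of the instances and proves Theorem 2. ∎

## V. Keeping the memory: Fixed variables and unstable algorithms

### A. How many variables must be fixed

In Ref. [3], the variables whitened at one chosen step are held fixed. We allow any set $P$ of variables, selected by any method. Let $B_{F,P}$ be the BP step in which the messages leaving $P$ are held at their values in $x^\sigma$.

**Corollary.** *Let $\epsilon\le r/20$ and $C=1+K^2\alpha$, and let $\sigma$ be the output of a stable solver. W.h.p. the following holds for all $P$ and $m$. If $m$ is an $(r,\epsilon,T)$-trap of $B_{F,P}$, if $d_F(B_{F,P}^Tx^\sigma,m)\le\epsilon$, and if $\mu_F(m)>16\epsilon/r$, then*

$$
|P|>\tfrac16\,\epsilon^2C^{-2T}N. \tag{19}
$$

*Proof.* In the Poisson tree, a ball of radius $2T$ contains at most $C^{2T}$ variables on average. Put $D=3C^{2T}/\epsilon$. W.h.p. at most $(\epsilon/3+o(1))N$ variables have more than $D$ variables in that ball.

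Any other variable within distance $T$ of $P$ lies in a ball of radius $T$, centered in $P$, with at most $D$ variables. If Eq. (19) fails, at most $D|P|+(\epsilon/3+o(1))N\le\epsilon N$ variables are therefore within distance $T$ of $P$.

In that case $d_F(B_{F,P}^Tx,B_F^Tx)\le\epsilon$ for all $x$. Hence $m$ is an $(r,2\epsilon,T)$-trap of $B_F$ lying within $2\epsilon$ of $B_F^Tx^\sigma$. Theorem 1 gives $\mu_F(m)\le16\epsilon/r$, a contradiction. ∎

For given $r$ and $\epsilon$, the fixed fraction $|P|/N$ can thus be made small only at the price of a long convergence time $T$.

### B. The sensitivity bound cannot be relaxed

Traps with larger memory do exist in uniformly random formulas. The proof combines an expansion argument of the kind used for warning propagation [18] with a first-moment bound over all solutions, as in Ref. [19].

**Proposition.** *Let $K$ be sufficiently large, and put $\alpha=2^K\ln2-K$, $r=K^{-3}$, $\epsilon=K^{-5}$ and $T=\lceil2\log_2K\rceil$. W.h.p. $F$ is satisfiable, and for every solution $\sigma$ the set $x^\sigma$ is an $(r,\epsilon,T)$-trap with $\mu_F(x^\sigma)\ge1/(10K)>8\epsilon/r$.*

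Exhaustive search, whose sensitivity is at most $N$, therefore violates the conclusion of Theorem 1.

*Proof.* Random formulas are satisfiable w.h.p. below density $2^K\ln2-\frac12(K+1)\ln2-1-o_K(1)$ [20]. This range includes our $\alpha$.

Let $\sigma$ be a solution and $U$ a set of variables. Let $n_i^+$ count the clauses whose only true literal is at $i$ and whose other edges avoid $U$. Let $n_i^-$ count the false occurrences of $i$ in clauses whose true literals all belong to variables of $U$. Put

$$
D(U)=\{i:\ n_i^+-n_i^-\le1\}.
$$

This set increases with $U$. Suppose that $x=x^\sigma$ outside $U$. At a variable outside $D(U)$, the correct infinite terms in Eq. (1) outnumber the wrong ones even after one term is omitted. So $B_Fx=x^\sigma$ outside $D(U)$.

We claim that w.h.p., for every solution,

$$
|D(U)|\le|U|/2\qquad\text{whenever }\ \epsilon N\le|U|\le rN. \tag{20}
$$

Fix $\sigma$ and condition on its being a solution. The clauses remain independent. Their variables are uniform, and their truth patterns are uniform among the $2^K-1$ allowed ones.

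Fix $U$ of size $u$ and $V$ of size $w=\lceil u/2\rceil$. If $V\subseteq D(U)$, then either $\sum_Vn_i^+\le0.3Kw$ or $\sum_Vn_i^-\ge0.2Kw$.

The first sum is binomial, with mean

$$
M\frac{K}{2^K-1}\,\frac wN\Bigl(1-\frac uN\Bigr)^{K-1}\ge0.6Kw .
$$

By the Chernoff bound, the first event has probability at most $e^{-0.075Kw}$.

The contribution $Y$ of one clause to the second sum satisfies

$$
\mathbb Ee^Y-1\le\frac{(1+r)^K-1}{2^K-1}\Bigl[\Bigl(1+\frac{(e-1)w}N\Bigr)^K-1\Bigr]\le\frac{8K^2r\,w}{(2^K-1)N}.
$$

Hence $\mathbb E\exp(\sum_Vn_i^-)\le e^w$, and the second event has probability at most $e^{w-0.2Kw}$.

There are at most $(eK^5)^{2u}$ pairs $(U,V)$ with $|U|=u$. So Eq. (20) fails for $\sigma$ with conditional probability at most

$$
\sum_{u\ge\epsilon N}2(eK^5)^{2u}e^{-Ku/27}\le e^{-\epsilon N}.
$$

The expected number of solutions is at most $e^{1+K2^{-K}N}$, and $K2^{-K}<\epsilon$. This proves the claim. Since $D$ is monotone and $2^{-T}r\le\epsilon$, iterating Eq. (20) shows that $x^\sigma$ is a trap.

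Now start BP on the Poisson tree from independent messages of any law. After one step their law is symmetric. At step $T\ge2$, each $v_e$ at the root is therefore infinite with probability at most $2^{1-K}$.

The numbers of infinite terms of the two signs are independent Poisson variables with a common mean at most $K$. Each is at most $2K$ with probability at least $1/2$. By Cauchy–Schwarz they are equal with probability at least $1/[4(2K+1)]$.

Except with probability $e^{-K\alpha/2}$, some root edge has a finite $v_e$. When the two numbers are equal, the outgoing message on that edge is finite, and so is at distance one from $x^\sigma$. This happens with probability at least $1/(9K)$.

Convergence of the neighborhood law in total variation transfers this bound to $F$, uniformly in the initial law and in $\sigma$. Thus $\mu_F(x^\sigma)\ge1/(10K)$. ∎

## VI. Conclusion

In uniformly random $K$-SAT, no stable solver makes stably convergent BP measure the entropy of a subdominant cluster. The fixed point can be located from independent messages, and its entropy density is replica symmetric. To retain a solution in a trap of fixed radius and convergence time, one needs either linear sensitivity or a positive fraction of externally fixed variables. This supplies a possible reason for the experience of Ref. [3] that is independent of long-range frustration. It does not conflict with the success found there for planted formulas, whose signs are correlated with a known solution.

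Theorem 2 also excludes stable convergence from the output of a stable solver at any density that has no endogenous RS solution. Cavity computations find that the RS solution for $K=3$ becomes unstable at $\alpha\approx3.86$ [1, 2], below the densities at which Ref. [3] observed nonconvergence. We have not proved that endogenous solutions are absent there. Our results also leave open marginal fixed points, whose basins shrink or whose convergence times grow with $N$.

## References

[1] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

[2] A. Montanari, F. Ricci-Tersenghi, and G. Semerjian, J. Stat. Mech. P04004 (2008).

[3] K. Li, H. Ma, and H. Zhou, *From one solution of a 3-satisfiability formula to a solution cluster: Frozen variables and entropy*, arXiv:0809.4332.

[4] L. Dall'Asta, A. Ramezanpour, and R. Zecchina, Phys. Rev. E **77**, 031118 (2008).

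[5] G. Bresler and B. Huang, *The algorithmic phase transition of random k-SAT for low degree polynomials*, arXiv:2106.02129.

[6] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

[7] F. Behrens, G. Arpino, Y. Kivva, and L. Zdeborová, J. Phys. A **55**, 395004 (2022).

[8] S. Gong, B. Huang, S. Li, and M. Sellke, *Stable algorithms cannot reliably find isolated perceptron solutions*, arXiv:2604.00328.

[9] A. Coja-Oghlan, N. Müller, and J. B. Ravelomanana, *Belief propagation on the random k-SAT model*, arXiv:2011.02303.

[10] A. Chatterjee, A. Coja-Oghlan, C. Greenhill, V. Pfenninger, M. Rolvien, P. Zakharov, and K. Zampetakis, *The random k-SAT Gibbs uniqueness threshold revisited*, arXiv:2506.01359.

[11] N. Varma and Y. Yoshida, *Average sensitivity of graph algorithms*, in Proc. SODA (2021).

[12] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

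[13] L. Zdeborová and F. Krzakala, Phys. Rev. B **81**, 224205 (2010).

[14] R. Monasson and R. Zecchina, Phys. Rev. Lett. **76**, 3881 (1996).

[15] D. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[16] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[17] D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[18] U. Feige, E. Mossel, and D. Vilenchik, *Complete convergence of message passing algorithms for some satisfiability problems*, in Proc. RANDOM (2006).

[19] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, arXiv:cs/0611052.

[20] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).
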